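# Recovering Hidden Feedback Networks from a Single Stationary Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary diffusions are a standard model for systems with feedback in which each unit can be measured only once. Existing identifiability results mostly concern observed variables, and even then a Gaussian snapshot cannot determine a general drift matrix. We address two questions about hidden variables in these models. First, we determine the generic rank of every submatrix of the stationary covariance, for every directed graph. It is a matching number, so the rank constraints used in latent variable discovery are absent. Second, we show that a decay-weighted rank constraint replaces them. If each hidden variable has thirteen observed children that depend on it alone, one covariance matrix generically determines the number of hidden variables and their entire directed graph, cycles included. No time stamps, interventions, non-Gaussianity or known rates are needed. More generally, max{13, 2ν+1} children per variable determine the full autocovariance function of a hidden process of order ν, while 2ν−1 do not suffice.

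## 1 Introduction

Many dynamical systems are observed through independent snapshots. In single-cell biology, for example, measurement destroys the cell. Different dynamics can share one stationary distribution, so snapshots generally lose rotations and feedback (Weinreb et al., 2018). The difficulty grows when the regulators of interest are unmeasured and only their downstream effects are recorded.

For static linear models, hidden variables are handled by rank constraints. Trek separation describes these constraints (Sullivant et al., 2010), and they reveal latent structure up to an equivalence class (Silva et al., 2006). To our knowledge, both corresponding questions for stationary diffusions have remained open. *Which rank constraints does a snapshot satisfy? Can a Gaussian snapshot identify the causal graph among hidden variables?*

Our starting point is the work of Jin and Huang (2025) on Hawkes processes observed over time. Under a common decay function, the whole history of a latent process reaches its children through one scalar. Once the children's own lags are accounted for, the latent process leaves a rank-one trace in their covariances, and the children can stand in for it.

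A snapshot has no lags. We account for the children's own memory by weighting each covariance with the sum of two decay rates, which leaves a trace of rank two. Children with different rates then play the role of different lags. The main difficulty is that the weights are unknown and must be recovered from the same matrix. Our contributions are:

- We determine the generic rank of every covariance submatrix of a stationary linear diffusion (Theorem 4.1).
- We give a necessary and sufficient weighted rank condition for observed variables to share a hidden parent, and we classify all weights that satisfy it (Theorem 4.5).
- We identify the hidden autocovariance function, and hence arbitrary hidden feedback graphs, from one covariance matrix (Theorem 5.1 and Corollary 5.2). For ν ≥ 6, the number of children required is within one of the minimum.

## 2 Related Work

**Stationary Diffusions.** Graphical Lyapunov models were introduced by Fitch (2019) and Varando and Hansen (2020). With all variables observed and with known graph and diagonal noise, the drift is globally identifiable exactly when there are no two-cycles (Dettling et al., 2023). Améndola et al. (2025) characterize model equivalence for acyclic graphs. Other approaches use interventions (Lorch et al., 2024) or non-Gaussian noise (Recke and Hansen, 2026). Garcez Vicente and Salehkaleybar (2026) study reciprocal edges and latent variables, using conditional independence to remove terms contributed by latent parents. We instead recover edges between variables that are all hidden.

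The closest result to Theorem 4.1 is that of Boege et al. (2025), who characterize conditional independence through the trek graph. In the Gaussian case this concerns almost-principal minors. We treat all minors.

**Rank-Based Discovery.** Grouping children by rank and using them as surrogates follows Silva et al. (2006), Huang et al. (2022) and, most directly, Jin and Huang (2025). These methods assume static linear equations or access to time series.

**Filter Banks and Reporters.** It is classical that the output covariance of a *known* filter bank has low displacement rank and supplies interpolation data for the input spectrum (Byrnes et al., 2000; Georgiou, 2002). Lemma 4.2 is an instance of this fact, and Lemma E.1 is a version of partial realization (Tether, 1970). Liesen and Luce (2016) recover the unknown nodes of a Cauchy matrix, which has displacement rank one. In biology, pairs of reporters have been used to separate noise sources and to detect feedback or oscillation (Hilfinger and Paulsson, 2011; Joly-Smith et al., 2021). Here the rates, gains, noise levels and grouping are all unknown.

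## 3 Partially Observed Snapshot Model

### 3.1 Stationary Linear Diffusions

Let $G$ be a directed graph on a finite set $V$, with cycles allowed. A matrix $M$ is *supported on* $G$ if $M_{vu}=0$ unless $u=v$ or $u\to v$. If $M$ is stable and $C$ is positive definite, the diffusion $dY=MY\,dt+C^{1/2}dW$ has a stationary covariance $\Gamma=\Gamma(M)$ given by

$$M\Gamma+\Gamma M^\top+C=0. \tag{1}$$

Replacing $M$ by $M+J\Gamma^{-1}$, with $J$ skew-symmetric, preserves (1). This is the information lost by a snapshot of $Y$.

Each vertex counts as its own ancestor. We write $u\sim v$ if $u$ and $v$ have a common ancestor.

### 3.2 Model Definition

Let $F(t)\in\mathbb R^r$ be a centered, mean-square continuous, second-order stationary process whose coordinates have positive variance. Put

$$R(t)=\mathbb E[F(t)F(0)^\top],\qquad S=R(0),\qquad Z(x)=\int_0^\infty e^{-xt}R(t)\,dt.$$

Then $xZ(x)\to S$ as $x\to\infty$. The spectral representation gives $Z_{kk}(x)>0$ for $x>0$.

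**Definition 3.1 (Order).** The process $F$ has *order at most* $\nu$ if $Z$ is rational with all poles in the open left half-plane, and there are $r\times r$ matrix polynomials $D,\widetilde D$ with leading term $x^\nu I$ such that $DZ$ and $Z\widetilde D$ are polynomial.

A diffusion as in Section 3.1 has $Z(x)=(xI-M)^{-1}\Gamma$. It has order one in every dimension, with $D=xI-M$ and $\widetilde D=xI-\Gamma^{-1}M\Gamma$. A subvector of an $n$-dimensional diffusion has order at most $n$, with $D=\widetilde D=\det(xI-M)I$.

We call $k$ and $l$ *linked* if $R_{kl}$ is not identically zero on $\mathbb R$. A *component* is a connected component of this relation.

**Definition 3.2 (Reporter Model).** Each observed variable $X_i$, called a *reporter*, has a hidden parent $k(i)$, a rate $\lambda_i>0$ and a gain $a_i\ne0$, and satisfies

$$X_i=a_i\int_0^\infty e^{-\lambda_i s}F_{k(i)}(-s)\,ds+\varepsilon_i. \tag{2}$$

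The errors have finite variance and are uncorrelated with each other and with $F$. Reporters with the same parent form a *group*. The data consist of $\Sigma=\operatorname{Cov}(X)$.

Equation (2) describes the stationary state of $dX_i=(-\lambda_iX_i+a_iF_{k(i)})dt+\sigma_i\,dW_i$. If $F$ is a linear diffusion, this is a Gaussian Lyapunov model in which only the leaves are observed. After centering, (2) also describes molecule counts with birth rates driven by $F$ and first-order degradation.

**Definition 3.3 (Equivalence).** Two reporter models are *equivalent* if, after relabeling the hidden variables, they have the same groups and the following holds. There are $s_k\ne0$ and $c_k>0$, with $c_k$ constant on components, such that $F'$ has the autocovariance of $(s_kF_k(c_kt))_k$ and

$$\lambda_i'=c_{k(i)}\lambda_i,\qquad a_i'=c_{k(i)}a_i/s_{k(i)}.$$

These are changes of units, which no snapshot can detect.

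## 4 Structure Identification from a Snapshot

### 4.1 Ordinary Rank Constraints

For $A,B\subseteq V$, possibly overlapping, let $\operatorname{match}(A,B)$ be the largest number of pairs $(u_s,v_s)\in A\times B$ such that $u_s\sim v_s$, the $u_s$ are distinct, and the $v_s$ are distinct.

**Theorem 4.1 (Generic Rank).** *Fix a directed graph $G$ and a positive diagonal matrix $C$. For all stable $M$ supported on $G$ outside a proper algebraic subset, and all $A,B\subseteq V$,*

$$\operatorname{rank}\Gamma_{A,B}=\operatorname{match}(A,B).$$

Thus the only generic rank deficiencies are those forced by zero entries. One hidden common parent already makes every block among its children have full rank. The proof is in Appendix A.

### 4.2 From Time Lags to Decay Rates

**Lemma 4.2 (Snapshot Covariance).** *For distinct reporters $i,j$ with parents $k,l$,*

$$\Sigma_{ij}=a_ia_jK_{kl}(\lambda_i,\lambda_j),\qquad K_{kl}(x,y)=\frac{Z_{lk}(x)+Z_{kl}(y)}{x+y}. \tag{3}$$

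*Proof.* Split $\int_0^\infty\!\int_0^\infty e^{-xs-yt}R_{kl}(t-s)\,ds\,dt$ into the regions $t>s$ and $s>t$, and use $R_{kl}(-u)=R_{lk}(u)$. ∎

To illustrate, take $M=\begin{pmatrix}-1&-\omega\\ \omega&-1\end{pmatrix}$ and $C=2I$. A snapshot of $F$ is standard normal for every $\omega$. Yet unit-gain reporters of $F_1$ and $F_2$ with rates $x$ and $y$ have covariance

$$\frac{\omega}{x+y}\left(\frac1{(x+1)^2+\omega^2}-\frac1{(y+1)^2+\omega^2}\right).$$

Reporters with unequal rates therefore reveal a feedback loop that a direct snapshot of $F$ would miss.

### 4.3 Structure Discovery Through Weighted Rank Constraints

**Assumption 1 (Nondegeneracy).**

- (a) $Z_{kk}(0)\neq0$ for every $k$.
- (b) If $k\ne l$ are linked, then $Z_{lk}$ is not a constant multiple of $Z_{kk}$. In particular, $Z_{lk}\not\equiv0$.
- (c) If $I,J$ are disjoint triples whose six members are pairwise linked, then $\det S_{I,J}\ne0$.

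**Assumption 2 (Generic Rates).** The rates $\lambda_i$ are algebraically independent over the field $\mathbb K$ generated by the coefficients of the entries of $Z$.

Since $\mathbb K$ is countable, Assumption 2 holds for Lebesgue-almost every vector of rates. Assumption 1 is also generic, and Theorem 4.1 supplies part (c).

**Proposition 4.3 (Genericity).** *For every $G$, every positive diagonal $C$, and almost every stable $M$ supported on $G$, every subvector of the stationary diffusion satisfies Assumption 1.*

**Definition 4.4 (Single-Source Set).** A set $\mathcal Q$ of reporters is *single-source* if there are real numbers $\mu_i,u_i,v_i$, with $\mu_i>0$ and $u_iv_i>0$, such that

$$(\mu_i+\mu_j)\Sigma_{ij}=u_iv_j+v_iu_j\qquad\text{for all distinct } i,j\in\mathcal Q. \tag{4}$$

This condition involves only $\Sigma$.

**Theorem 4.5 (Identifying a Hidden Variable from Its Reporters).** *Let $F$ have finite order, and let Assumptions 1 and 2 hold. A set of at least thirteen reporters is single-source if and only if its members have a common parent $k$.*

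*In that case, up to exchanging the vectors $u$ and $v$, every solution of (4) has the form*

$$\mu_i=\mu(\lambda_i),\qquad u_i=t\,a_i\,g(\lambda_i),\qquad v_i=\frac ct\,a_i\,g(\lambda_i)Z_{kk}(\lambda_i),$$

*where $c>0$, $t\ne0$, and $(\mu(x),g(x))$ is either $(cx,1)$ or $(c/x,1/x)$.*

Besides units, two discrete ambiguities remain within a group: inverting the rates, and exchanging $u$ with $v$. The next section removes both.

## 5 Rank-Based Recovery

Recovery has two phases, both stated for the population covariance.

**Phase I: Discovering Hidden Variables.** Find the maximal single-source sets of size at least thirteen. Introduce one hidden variable for each, and solve (4) on it.

**Phase II: Identifying Hidden Dynamics.** Among these solutions, find a choice for which (3) is satisfied by a process of order at most $\nu$.

The following theorem shows that every outcome is correct.

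**Theorem 5.1 (Identifiability of the Hidden Process).** *Consider two reporter models of order at most $\nu$ with the same $\Sigma$. Suppose the first satisfies Assumption 2 and has at least $2\nu+1$ reporters in every group. The models are equivalent in each of the following cases.*

1. *The first model satisfies Assumption 1, all groups in both models have at least thirteen reporters, and the second model has no more hidden variables than the first.*
2. *The models have the same groups, rates and gains.*

No genericity is required of the second model. The bound on its number of hidden variables excludes splitting one variable into identical copies. Up to units, the snapshot thus contains all the second-order information in a complete time series of $F$.

**Corollary 5.2 (Identifiability of the Hidden Graph).** *Let $G$ be any directed graph and $C$ any positive diagonal matrix. Let all vertices be hidden, each with at least thirteen reporters. For almost every stable $M$ supported on $G$ and almost all rates, the following holds.*

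*Among linear diffusions with at least thirteen reporters per vertex that reproduce $\Sigma$, the smallest number of vertices is $|V|$. Every such diffusion with $|V|$ vertices has graph $G$, up to relabeling. On each connected component, its drift is $cTMT^{-1}$ for some $c>0$ and invertible diagonal $T$.*

The number thirteen does not depend on the size or density of $G$.

## 6 Limits of Identification

The number of reporters, the diversity of their rates, and a restriction on their parents all matter.

**Proposition 6.1 (Non-Identifiability).**

1. *If some group has at most $2\nu-1$ reporters, there is a curve of inequivalent models of order at most $\nu$ that satisfy Assumption 1 and have the same groups, rates, gains and $\Sigma$. For $\nu=1$, the same holds with two reporters.*
2. *If all rates are equal, $F(t)$ and $F(-t)$ give the same $\Sigma$.*
3. *Suppose each reporter may be driven by an arbitrary linear combination of the coordinates of a diffusion. Then, for any number of reporters, $\Sigma$ can be reproduced with every drift $M'$ that satisfies (1) for the same $\Gamma$ and $C$.*

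In particular, for diffusions with known groups, rates and gains, the exact worst-case requirement is three reporters per variable.

## 7 Conclusion and Future Work

Generic stationary diffusions satisfy no rank constraints beyond those forced by zeros. Weighted rank constraints nevertheless identify hidden variables and their dynamics, even when the weights are unknown.

Our results concern exact covariances and reporters with one parent and no children. We do not prove sample complexity bounds or give an efficient search for Phase I. We do not claim that thirteen is optimal, and the case of exactly $2\nu$ reporters remains open for $\nu\ge2$.

# Appendix

## A Proof of Theorem 4.1

Equation (1) defines $\Gamma(M)$ as a rational function wherever no two eigenvalues of $M$, equal or distinct, sum to zero. The stable matrices form a nonempty open subset of the matrices supported on $G$. To show that a polynomial in $(M,\Gamma(M))$ is generically nonzero, we may therefore evaluate it at unstable matrices.

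A path in the graph of the relation $\sim$ is *chordless* if no two nonconsecutive vertices on it are related. Partition $V$ into chordless paths, allowing single vertices, and let $H$ be the set of their edges. Along the $h$-th path assign the values $\vartheta_v=h,-h,h,\dots$. Define a symmetric matrix $\Gamma^0$ by

$$\Gamma^0_{vv}=\frac{C_{vv}}{2\vartheta_v},\qquad \Gamma^0_{uv}=1\ \text{ for } uv\in H,$$

with all other entries zero.

**Lemma A.1.** *There are real matrices $M_n$ supported on $G$ such that $M_n\to-\operatorname{diag}(\vartheta)$ and $\Gamma(M_n)\to\Gamma^0$.*

*Proof.* **Step 1: Prescribing the eigenvalues.** Write $M=N-\operatorname{diag}(d)$, where $N$ has zero diagonal. Given $(\theta,N)$ near $(\vartheta,0)$, we seek $d$ and $L$ with $LM=-\operatorname{diag}(\theta)L$, where $L_{uu}=1$ and $L_{uw}=0$ unless $w$ is an ancestor of $u$. The equations are

$$(\theta_u-d_w)L_{uw}+\sum_vL_{uv}N_{vw}=0. \tag{5}$$

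They hold automatically when $w$ is not an ancestor of $u$.

At $N=0$, a solution is $d=\theta$, $L=I$. There the Jacobian of the remaining equations is diagonal, with entry $-1$ for the unknown $d_u$ and entry $\theta_u-\theta_w$ for $L_{uw}$. If $w\ne u$ is an ancestor of $u$, then $w\sim u$, and chordlessness gives $\vartheta_u\ne\vartheta_w$. The implicit function theorem yields analytic solutions $d(\theta,N)$ and $L(\theta,N)$.

Put $E=LCL^\top$, so that $E_{uv}=0$ unless $u\sim v$. When all sums $\theta_u+\theta_v$ are nonzero, (1) gives

$$(L\Gamma L^\top)_{uv}=\frac{E_{uv}}{\theta_u+\theta_v}. \tag{6}$$

**Step 2: The numerators on $H$ are nonzero.** For $uv\in H$, choose directed paths from a common ancestor $w$ to $u$ and to $v$ with minimal total length. They meet only at $w$. Let $N$ be small and nonzero exactly on their edges.

For every $\theta$ near $\vartheta$, (5) is then solved by $d=\theta$ and the recursion

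$$L_{yz}=\sum_{z'}\frac{L_{yz'}N_{z'z}}{\theta_z-\theta_y}$$

for proper ancestors $z$ of $y$ in this subgraph, with the other off-diagonal entries zero. By local uniqueness, this is the solution from Step 1. Each of $L_{uw},L_{vw}$ is a product of nonzero factors, and $w$ is the only common ancestor in the subgraph. Hence $E_{uv}=C_{ww}L_{uw}L_{vw}\ne0$.

**Step 3: Matching denominators to numerators.** Keep $\theta_v=\vartheta_v$ at the first vertex of each path, and solve

$$\theta_u+\theta_v=E_{uv}(\theta,N),\qquad uv\in H,$$

for the other coordinates. At $N=0$ the right sides vanish identically, and the Jacobian is triangular and invertible. We obtain an analytic solution $\theta(N)$ with $\theta(0)=\vartheta$.

By Step 2, none of the analytic functions $E_{uv}(\theta(N),N)$, $uv\in H$, vanishes identically. Choose $N_n\to0$ at which all of them are nonzero. Perturb $\theta(N_n)$ by $o(1)$ so that all sums $\theta_u+\theta_v$ are nonzero and the ratios (6) on $H$ still tend to one.

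Consider distinct $u,v$ with $uv\notin H$. If $u\not\sim v$, the ratio (6) is zero. If $u\sim v$, chordlessness gives $\vartheta_u+\vartheta_v\ne0$, so the ratio tends to zero. The diagonal ratios tend to $C_{vv}/(2\vartheta_v)$. Since $L\to I$, the lemma follows. ∎

*Proof of Theorem 4.1.* The formula $\Gamma=\int_0^\infty e^{tM}Ce^{tM^\top}dt$ shows that $\Gamma_{uv}=0$ unless $u\sim v$. This gives the upper bound.

For the lower bound, restrict $A$ and $B$ to a maximum matching, viewed as a bijection $A\to B$. Iterating this bijection gives disjoint paths from $A\setminus B$ to $B\setminus A$ with interiors in $A\cap B$. Shorten each to a chordless path with the same ends, and make every remaining vertex of $V$ a singleton.

For this partition, $\Gamma^0_{A,B}$ is block diagonal after reordering. A singleton in $A\cap B$ contributes a nonzero scalar. A path $v_0,\dots,v_q$ contributes the block with rows $v_0,\dots,v_{q-1}$ and columns $v_1,\dots,v_q$, which is triangular with unit diagonal. Thus $\det\Gamma^0_{A,B}\ne0$. By Lemma A.1, $\det\Gamma(M)_{A,B}$ is a nonzero rational function. There are finitely many pairs $A,B$, so the theorem follows. ∎

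## B Proof of Proposition 4.3

It suffices to treat the full diffusion, for which $R(t)=e^{tM}\Gamma$ when $t\geq0$. Linked vertices satisfy $k\sim l$, so part (c) follows from Theorem 4.1. Part (a) follows from

$$Z(0)+Z(0)^\top=M^{-1}CM^{-\top}\succ0.$$

For (b), suppose $Z_{lk}$ is a multiple of $Z_{kk}$. Comparing $R_{lk}$, $R_{kk}$ and their right derivatives at zero gives

$$(M\Gamma)_{lk}\Gamma_{kk}-\Gamma_{lk}(M\Gamma)_{kk}=0.$$

Apply Lemma A.1 with $H=\{kl\}$. The left side tends to $(\vartheta_k-\vartheta_l)\Gamma^0_{kk}=C_{kk}\neq0$, so it is generically nonzero. ∎

## C Preliminaries for the Proofs of Theorems 4.5 and 5.1

We use two elementary facts about a subfield $\mathbb F\subset\mathbb R$.

**(F1)** Suppose rational functions over $\mathbb F$ span a real space of dimension at most $d$. A member of this space that vanishes at $d$ numbers algebraically independent over $\mathbb F$ is zero. Indeed, for a basis $h_s$ chosen among the generators, $\det[h_s(x_j)]$ is a nonzero rational function over $\mathbb F$.

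**(F2)** Suppose a finite set is algebraically independent over $\mathbb F$. After $s$ numbers are adjoined to $\mathbb F$, deleting at most $s$ members restores independence. This follows by counting transcendence degrees.

For linked $k,l$, including $k=l$, we also have

$$\Phi_{kl}(y):=Z_{kl}(y)+Z_{lk}(-y)\not\equiv0, \tag{7}$$

because the summands are not both zero, vanish at infinity, and have their poles in opposite half-planes. Under Assumption 2, the function $x\mapsto K_{kl}(x,\lambda_j)$ therefore has a simple pole at $-\lambda_j$. Its other poles are algebraic over $\mathbb K$.

The *rank* of a function of $(x,y)$ is the least number of products $p(x)q(y)$ that sum to it.

**Lemma C.1 (Rigidity).** *Let $f\not\equiv0$ be a real rational function that vanishes at infinity and has all poles in the open left half-plane. Suppose real rational functions $\mu\not\equiv0$, $\alpha$ and $\beta$ satisfy*

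$$\bigl(\mu(x)+\mu(y)\bigr)\frac{f(x)+f(y)}{x+y}=\alpha(x)\beta(y)+\beta(x)\alpha(y). \tag{8}$$

*Then, for some nonzero $c,t$, the pair $(\mu,g)$ is $(cx,1)$ or $(c/x,1/x)$, and $\{\alpha,\beta\}=\{tg,\,(c/t)gf\}$.*

*Proof.* Multiply (8) by $x+y$ and set $y=-x$. Since $f(x)+f(-x)\not\equiv0$, the function $\mu$ is odd. Write $\mu=P/Q$ in lowest terms. One of $P,Q$ is even and the other is odd. Put $e=\max(\deg P,\deg Q)\ge1$ and

$$B(x,y)=\frac{P(x)Q(y)+Q(x)P(y)}{x+y}.$$

Up to sign, $B(x,-y)$ is the Bézoutian of the coprime polynomials $P,Q$. Hence $B$ is a polynomial whose $e\times e$ coefficient matrix $\mathbf B$ is nonsingular. By (8), $(f(x)+f(y))B(x,y)$ has rank at most two.

Let $d$ be the degree of the reduced denominator of $f$, and let

$$w(x)=(1,\dots,x^{e-1},f(x),\dots,x^{e-1}f(x))^\top.$$

Then

$$(f(x)+f(y))B(x,y)=w(x)^\top\begin{pmatrix}0&\mathbf B\\ \mathbf B&0\end{pmatrix}w(y).$$

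The linear relations among the coordinates of $w$ are the identities $p+fq=0$ with $\deg p,\deg q<e$. Such a relation exists exactly when the denominator of $f$ divides $q$. The values of $w$ therefore span a subspace of codimension $\max(e-d,0)$. Restricting a bilinear form to a subspace lowers its rank by at most twice the codimension, so our function has rank at least $2\min(e,d)$. Thus $e=1$ or $d=1$.

Suppose $e\ge2$. Then $f=b/(x+\gamma)$ with $\gamma>0$, and

$$(x+y+2\gamma)B(x,y)=2\gamma B(x,y)+P(x)Q(y)+Q(x)P(y) \tag{9}$$

has rank at most two. This expression is symmetric in $P,Q$, so assume $\deg P=e>\deg Q$. In the basis $1,\dots,x^{e-1},P$, its coefficient matrix contains the nonsingular block $2\gamma\mathbf B$. This excludes $e\ge3$.

If $e=2$, then $P=p_2x^2+p_0$ and $Q=q_1x$ with $p_0p_2q_1\ne0$. In the basis $1,x,P$, the matrix of (9) is

$$\begin{pmatrix}2\gamma q_1p_0&0&0\\0&2\gamma q_1p_2&q_1\\0&q_1&0\end{pmatrix},$$

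which has rank three. Hence $e=1$, and $\mu$ is $cx$ or $c/x$.

In either case,

$$\frac{\mu(x)+\mu(y)}{x+y}=c\,g(x)g(y). \tag{10}$$

Equation (8) now says that the symmetric product of $\alpha$ and $\beta$ equals that of $cg$ and $gf$. A nonzero product of two linear forms determines its factors up to order and scaling, which gives the last claim. ∎

## D Proof of Theorem 4.5

**($\Leftarrow$)** If all members have parent $k$, Lemma 4.2 gives (4) with $\mu_i=\lambda_i$, $u_i=a_i$ and $v_i=a_iZ_{kk}(\lambda_i)$.

**($\Rightarrow$)** Take any solution of (4), and put $\alpha_i=u_i/a_i$ and $\beta_i=v_i/a_i$. For distinct $i,j\in\mathcal Q$,

$$(\mu_i+\mu_j)K_{k(i)k(j)}(\lambda_i,\lambda_j)=\alpha_i\beta_j+\beta_i\alpha_j. \tag{11}$$

The right side is nonzero because every ratio $\beta_i/\alpha_i$ is positive. Hence all parents occurring in $\mathcal Q$ are pairwise linked.

**Step 1: Choosing anchors.** Choose three reporters, numbered $1,2,3$, whose vectors $(\alpha_j,\beta_j)$ span the same subspace of $\mathbb R^2$ as those of all of $\mathcal Q$. Multiply the vectors $\alpha$ and $\beta$ by constants, and $\mu$ by their positive product, so that $\alpha_1=\beta_1=1$. This does not affect the form of the conclusion. If the span is a line, then $\alpha_i=\beta_i$ for every $i$.

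Let

$$\mathbb L=\mathbb K(\lambda_1,\lambda_2,\lambda_3,\alpha_2,\alpha_3,\beta_2,\beta_3).$$

The three equations (11) among the anchors show that $\mu_1,\mu_2,\mu_3\in\mathbb L$. There are at least ten other reporters. By (F2), six of them, forming a set $\mathcal Q_0$, have rates algebraically independent over $\mathbb L$.

**Step 2: Passing to rational functions.** For each parent $k$ occurring in $\mathcal Q_0$, consider the following linear system over $\mathbb L(x)$ in the unknowns $\mu,\alpha,\beta$:

$$(\mu+\mu_j)K_{k,k(j)}(x,\lambda_j)=\alpha\beta_j+\beta\alpha_j,\qquad j=1,2,3. \tag{12}$$

If the span in Step 1 is a line, substitute $\beta=\alpha$. The columns multiplying the unknowns other than $\mu$ are then constant and independent, and there are at most two of them.

The three functions $K_{k,k(j)}(x,\lambda_j)$ are linearly independent over $\mathbb R$, since each has a pole that the others lack. A nonzero constant vector annihilating the constant columns therefore does not annihilate the column of $\mu$. So (12) has full column rank.

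For $i\in\mathcal Q_0$ with parent $k$, the substitution $x\mapsto\lambda_i$ is a field isomorphism $\mathbb L(x)\to\mathbb L(\lambda_i)$. By (11), the specialized system has the real solution $(\mu_i,\alpha_i,\beta_i)$. Thus (12) has a unique solution $(\mu^k,\alpha^k,\beta^k)$ in $\mathbb L(x)$, and its value at $\lambda_i$ is $(\mu_i,\alpha_i,\beta_i)$. In particular, $\mu^k\not\equiv0$.

For distinct members of $\mathcal Q_0$ with parents $k,l$, algebraic independence turns (11) into the identity

$$\bigl(\mu^k(x)+\mu^l(y)\bigr)K_{kl}(x,y)=\alpha^k(x)\beta^l(y)+\beta^k(x)\alpha^l(y). \tag{13}$$

**Step 3: Two members of $\mathcal Q_0$ share a parent.** Suppose their six parents are distinct. Multiply (13) by $x+y$, set $x=-y$, and use (7). This gives $\mu^l(y)=-\mu^k(-y)$ whenever $k\ne l$, so the six functions $\mu^k$ coincide.

Split the parents into triples $I,J$ and set $y=x$ in (13). The matrix $(Z(x)+Z(x)^\top)_{I,J}$ then has rank at most two. Multiplying by $x$ and letting $x\to\infty$ gives $\det S_{I,J}=0$, contrary to Assumption 1(c).

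So some parent $k$ occurs twice. Then (13) is equation (8) with $f=Z_{kk}$, and Lemma C.1 determines $(\mu,\alpha,\beta):=(\mu^k,\alpha^k,\beta^k)$. Positivity of $\mu_i$ gives $c>0$.

**Step 4: Extending to all reporters.** Call $j\in\mathcal Q$ *regular* if $k(j)=k$ and $(\mu_j,\alpha_j,\beta_j)=(\mu,\alpha,\beta)(\lambda_j)$. We claim that a reporter $j$ with parent $l$ is regular whenever

$$(\mu(x)+\mu_j)K_{kl}(x,\lambda_j)=\alpha(x)\beta_j+\beta(x)\alpha_j \tag{14}$$

holds identically in $x$.

The right side has no pole at $-\lambda_j$, so $\mu_j=-\mu(-\lambda_j)=\mu(\lambda_j)$. By (10), equation (14) then places $Z_{lk}$ in the span of $1$ and $Z_{kk}$. Both $Z_{lk}$ and $Z_{kk}$ vanish at infinity, so Assumption 1(b) forces $l=k$. Comparing (14) with (8) at $y=\lambda_j$ proves the claim, since $\alpha$ and $\beta$ are linearly independent.

The anchors satisfy (14) by construction. Together with the two reporters from Step 3, this gives five regular reporters. For any other $j$, equation (11) shows that (14) holds at their five rates. The difference of its two sides lies in the real span of

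$$\frac{\mu(x)}c K_{kl}(x,\lambda_j),\qquad K_{kl}(x,\lambda_j),\qquad g(x),\qquad g(x)Z_{kk}(x).$$

These four functions have coefficients in $\mathbb K(\lambda_j)$. By (F1), (14) holds identically. Every reporter is therefore regular. ∎

## E Proofs of Theorem 5.1 and Corollary 5.2

**Lemma E.1 (Interpolation).** *Let $F$ have order at most $\nu$, let Assumption 2 hold, and let every group have at least $2\nu+1$ reporters. Let $h=dZ-n$, where $d,n$ are real polynomial row vectors of degree at most $\nu$. If $h_{k(i)}(\lambda_i)=0$ for every reporter $i$, then $h\equiv0$.*

*Proof.* These functions $h$ form a finite-dimensional real space with a basis defined over $\mathbb K$. Consider the evaluation map $h\mapsto(h_{k(i)}(x_i))_i$.

First choose positive nodes $x_i$ so that every group contains the same $2\nu+1$ distinct numbers. A member of the kernel vanishes in all coordinates at these numbers. The polynomial vector $h\widetilde D$ has degree at most $2\nu$, so it is zero, and hence $h=0$.

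Some maximal minor of the evaluation map is thus a nonzero rational function of the nodes over $\mathbb K$. By Assumption 2, it is nonzero at $(\lambda_i)_i$. ∎

*Proof of Theorem 5.1.* Mark the second model with primes, and put $\mu_i=\lambda_i'$ and $\alpha_i=a_i'/a_i$. We first treat case 1.

**Step 1: The groups agree.** By Lemma 4.2, each group of the second model is single-source. By Theorem 4.5, it lies within a group of the first. The second model has no more groups, so the partitions coincide. After relabeling, (3) gives

$$(\mu_i+\mu_j)K_{kl}(\lambda_i,\lambda_j)=\alpha_i\alpha_j\bigl(Z'_{lk}(\mu_i)+Z'_{kl}(\mu_j)\bigr) \tag{15}$$

for distinct $i,j$ with parents $k,l$. On group $k$, Theorem 4.5 also gives

$$\mu_i=c_k\lambda_i^{\eta_k},\qquad \alpha_i=t_k\,g_k(\lambda_i)h_k(\lambda_i).$$

Here $\eta_k=\pm1$, the function $g_k$ is correspondingly $1$ or $1/x$, and $h_k$ is either $1$ or $Z_{kk}$. If $h_k=1$, then $Z'_{kk}(\mu_i)=c_kZ_{kk}(\lambda_i)/t_k^2$. If $h_k=Z_{kk}$, then $Z'_{kk}(\mu_i)=c_k/(t_k^2Z_{kk}(\lambda_i))$.

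**Step 2: Linked groups have the same time unit.** Let $k\ne l$ be linked in the first model, and put $\tau=c_l/c_k$. By (F2), we can choose three reporters from each group whose six rates are algebraically independent over $\mathbb K(\tau)$.

The right side of (15) has rank at most two. Hence all $3\times3$ evaluation determinants of

$$(x^{\eta_k}+\tau y^{\eta_l})K_{kl}(x,y)$$

vanish identically. This function is therefore a sum of at most two products of univariate rational functions, and it has no pole along $x+y=0$. By (7), $x^{\eta_k}+\tau(-x)^{\eta_l}\equiv0$. Thus $\eta_k=\eta_l$ and $\tau=1$.

Fix a component $\mathcal C$ of the first model, and write $c,\mu(x),g(x)$ for the common quantities on it.

**Step 3: Reading off interpolation data.** For linked $k\ne l$ in $\mathcal C$, equations (10) and (15) give

$$c\bigl(Z_{lk}(\lambda_i)+Z_{kl}(\lambda_j)\bigr)=t_kt_l\,h_k(\lambda_i)h_l(\lambda_j)\bigl(Z'_{lk}(\mu_i)+Z'_{kl}(\mu_j)\bigr). \tag{16}$$

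By Assumption 1(b) and (F1), the matrix on the left has rank two. Its column space is spanned by the sampled values of $1$ and $Z_{lk}$. The columns on the right lie in the span of two vectors, one of which is $(h_k(\lambda_i))_i$. That vector must therefore belong to the column space. The functions $1,Z_{lk},Z_{kk}$ are linearly independent, so (F1) excludes $h_k=Z_{kk}$.

Thus $h_k=1$ unless $\mathcal C$ is a singleton. If $l$ is not linked to $k$, then (15) shows that $Z'_{lk}(\mu_i)$ is constant on group $k$. Fixing $j$ in (16), we obtain an $r\times|\mathcal C|$ rational matrix $U$ such that

$$Z'_{lk}(\mu(\lambda_i))=U_{lk}(\lambda_i)\qquad\text{for all } l \text{ and all } i \text{ with } k(i)=k\in\mathcal C. \tag{17}$$

It has one of two forms:

- **(I)** $U_{lk}=cZ_{lk}/(t_lt_k)+b_{lk}$, where the $b_{lk}$ are constants and $b_{kk}=0$.
- **(II)** $\mathcal C=\{k\}$, $U_{kk}=c/(t_k^2Z_{kk})$, and all other entries are constant.

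**Step 4: Interpolation.** Take $D'$ from Definition 3.1 for the second model, and put $N'=D'Z'$. Both $g^\nu D'(\mu)$ and $g^\nu N'(\mu)$ would be needed only if $g$ were polynomial, so we instead set $\chi=g^{-\nu}$, which is $1$ or $x^\nu$. Then $\chi D'(\mu)$ and $\chi N'(\mu)$ are polynomial matrices of degree at most $\nu$.

Consider any row of

$$\chi(x)\bigl[D'(\mu(x))U(x)-N'(\mu(x))_{\cdot,\mathcal C}\bigr].$$

Multiply its $k$-th entry by $t_k$ in case (I), or by $Z_{kk}$ in case (II), and extend it by zeros outside $\mathcal C$. Since $Z$ is block diagonal along components, the result has the form $dZ-n$ of Lemma E.1. By (17), it vanishes at the required nodes, so it is zero. The matrix $D'$ is invertible over the rational functions, and hence

$$Z'(\mu(x))_{\cdot,\mathcal C}=U(x).$$

The left side tends to zero as $\mu(x)\to\infty$. This excludes (II), because $Z_{kk}$ is bounded on $[0,\infty)$. In case (I), it excludes $\mu=c/x$, because $U_{kk}(0)\ne0$ by Assumption 1(a). Thus $\mu=cx$, and letting $x\to\infty$ gives $b_{lk}=0$.

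Inverting the Laplace transform yields

$$R'_{lk}(t)=\frac{c^2}{t_lt_k}R_{lk}(ct),\qquad t\geq 0,\quad k\in\mathcal C.$$

We also have $\lambda'_i=c\lambda_i$ and $a_i'=t_ka_i$. Applying this to every component proves equivalence, with $s_k=c_k/t_k$.

In case 2, equation (15) holds with $\mu_i=\lambda_i$ and $\alpha_i=1$. Within a group, any two of the numbers $Z'_{kk}(\lambda_i)-Z_{kk}(\lambda_i)$ sum to zero. There are at least three, so all vanish. Between groups, (15) directly gives form (I) with $c=t_k=1$. Step 4, with $\mu(x)=x$, gives $Z'=Z$. ∎

*Proof of Corollary 5.2.* By Proposition 4.3, Theorem 5.1 applies with $\nu=1$. Generically, every edge of $G$ has nonzero weight, and Theorem 4.1 shows that its endpoints have nonzero covariance. The components of the process are therefore those of $G$. The drift equals $\frac{dR}{dt}(0+)R(0)^{-1}$. Equivalence thus gives $M'=cTMT^{-1}$ on each component, with $T=\operatorname{diag}(s_k)$, and zero entries between components. ∎

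## F Proof of Proposition 6.1

**Part 1.** Take independent hidden coordinates. Let the coordinate with the small group be a sum of $\nu$ independent scalar diffusions, so that

$$Z_{kk}(x)=\sum_{s=1}^\nu\frac{b_s}{x+\gamma_s},$$

with $b_s>0$ and distinct $\gamma_s>0$. Let the other coordinates be scalar diffusions. Assumption 1 holds.

The derivative of $Z_{kk}$ in any nonzero parameter direction is a nonzero rational function with numerator of degree at most $2\nu-1$. Evaluation at $2\nu$ distinct positive numbers is therefore a local diffeomorphism in $(b,\gamma)$. Include the rates of the group among the first $2\nu-1$ numbers, fix those values, and vary the last one. By (3), which also gives the signal variances, $\Sigma$ is unchanged. The models are inequivalent, because equal rates and gains force $c_k=s_k=1$.

For $\nu=1$ and two reporters, the off-diagonal entry depends only on $Z_{kk}(\lambda_1)+Z_{kk}(\lambda_2)$. Vary $\gamma_1$ and adjust $b_1$ to preserve this sum. Positive error variances absorb the small changes on the diagonal.

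**Part 2.** Time reversal replaces $Z$ by $Z^\top$, which preserves $K_{kl}(\lambda,\lambda)$.

**Part 3.** Let reporter $i$ be driven by $a_i^\top F$, with $a_i\in\mathbb R^r$. Put $z_i=Z(\lambda_i)a_i$, so that $a_i=\Gamma^{-1}(\lambda_iI-M)z_i$. By the computation in Lemma 4.2 and by (1), the signal covariance is

$$\frac{a_i^\top z_j+z_i^\top a_j}{\lambda_i+\lambda_j}=z_i^\top\left(\Gamma^{-1}+\frac{\Gamma^{-1}C\Gamma^{-1}}{\lambda_i+\lambda_j}\right)z_j.$$

Any $M'$ satisfying (1) is stable by Lyapunov's theorem. The gains $a_i'=\Gamma^{-1}(\lambda_iI-M')z_i$ give the same vectors $z_i$, and hence the same $\Sigma$. ∎
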